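\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uc}{\underline{c}}

\title{\bf Strategic Growth with Recursive Preferences:\\
Paths and Steady States of Markov Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We analyze pure stationary Markov equilibria of a capital accumulation game among $n$ heterogeneous agents whose discount factors are nondecreasing in consumption. Alcal\'a, Tohm\'e and Dab\'us (2016) gave sufficient conditions for a local solution with two agents and concluded that capital may oscillate. Under weaker assumptions, we show that every equilibrium path is monotone after the initial period, and we determine exactly which interior steady states and geometric rates of convergence occur in local equilibria. With a nondecreasing savings function, capital cannot grow to a steady state whose net marginal product is below the sum of the agents' discount rates. The main theorem constructs an equilibrium on the whole state space that attains this bound, provided that discount factors at zero consumption are small and capital is productive enough. Under the first proviso, its steady state tends to the golden rule as agents become patient.
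\end{abstract}

\section{Introduction}

This paper asks how much capital heterogeneous agents can accumulate when they share a technology and condition their consumption on the current stock only. The model is that of \citet{atd}, with any number $n\ge2$ of agents in place of two. Time is discrete and a stock $k$ yields output $f(k)$. Agent $i$ discounts future utility by a factor $\alpha_i(c)=1/(1+\rho_i(c))$ that does not fall as her consumption $c$ rises. Equilibrium always means Markov perfect equilibrium in pure stationary strategies.

The main result of that paper on Markovian strategies, its Theorem 5.4, is local. It starts from a stationary point and from smooth solutions of the first-order conditions near that point, and it obtains a savings function on a small interval. It does not determine which stationary points occur, and it does not address deviations that leave the interval. In the case treated in full the function is decreasing, and the authors conclude that oscillations can persist in the long run.

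We first settle the local question, under assumptions weaker than their standing ones. In every equilibrium, continuous or not, capital is monotone from period one on (Theorem~\ref{thm:mono}), so there are no oscillating equilibria. An interior stationary allocation $(k^*,c^*)$ is the steady state of a local equilibrium whose savings function has slope $\lambda$ at $k^*$, with $0<|\lambda|<1$, if and only if
\begin{equation}\label{eq:slope}
\lambda>0\qquad\text{and}\qquad f'(k^*)+(n-1)\lambda=\sum_{i=1}^n\frac1{\alpha_i(c_i^*)}
\end{equation}
(Theorem~\ref{thm:local}). Moreover, if the savings function is nondecreasing, every steady state approached from below satisfies $f'(k^*)\ge1+\sum_i\rho_i(c_i^*)$ (Proposition~\ref{prp:bound}). Since $f$ is concave, this is a ceiling on accumulation.

Our main result, Theorem~\ref{thm:main}, is global. It gives an equilibrium on the entire state space, with a nondecreasing savings function, in which capital grows all the way to the ceiling:
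\begin{equation}\label{eq:rule}
f'(k^*)=1+\sum_{i=1}^n\rho_i(c_i^*).
\end{equation}
No symmetry, noise or functional form is imposed, but two further hypotheses are needed. One, \ref{M1}, requires that the discount factors at zero consumption be small; it is automatic if they vanish. The other, \ref{M2}, requires that capital be productive enough. It holds if $f'(0^+)>1+\sum_i\rho_i(0)$, and then every initial stock in $(0,k^*]$ converges to $k^*$. It also holds for patient agents, and under \ref{M1} the stock $k^*$ approaches the golden rule as patience increases (Corollary~\ref{cor:golden}). Hypothesis \ref{M1} is satisfied by some economies of \citet{atd} but not by all, and we do not know whether it can be removed.

The difficulty with heterogeneous agents is that value functions need not be concave, and yet all agents must want the same stock tomorrow. We begin with a monotone savings rule and derive, for each agent, the continuation utilities that make this rule her best choice. A fixed point argument then adjusts the rule until those utilities exactly exhaust output at every stock that is ever chosen. A quadratic penalty in the fixed point problem selects an equilibrium satisfying \eqref{eq:rule}.

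After a review of earlier work, Section~\ref{sec:env} describes the game and Section~\ref{sec:cost} restates best responses in terms of expenditure. Section~\ref{sec:paths} treats equilibrium paths and local equilibria, and Section~\ref{sec:global} contains the global construction. Section~\ref{sec:concl} lists what remains open. Longer proofs are in the appendices.

\subsection{Related Literature}

Recursive utility goes back to \citet{koopmans}. Optimal growth with decreasing marginal impatience is studied by \citet{mantel} and \citet{das}. Monotonicity of optimal paths for one agent is classical \citep{beals,dechert}, and the proof of Theorem~\ref{thm:mono} uses the single-crossing argument of that literature. The added step is needed because, in a game, the resources left to an agent need not increase with the stock.

With constant discount factors, the game is the common-property model of \citet{levhari}. \citet{sundaram} proves existence of a pure stationary equilibrium for identical players. The published existence results that we know for heterogeneous players use special functional forms, as in \citet{levhari} and \citet{mitra}, or random transitions with a special structure, as in \citet{amir} and \citet{jaskiewicz}. \citet{dutta} ask how far the regular dynamics of the one-agent model survive in games, and they exhibit specifications with chaotic paths. Theorem~\ref{thm:mono} depends on strictly concave utility of own consumption and on the absence of individual limits on extraction.

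The closest precedents for our results on steady states concern symmetric games with constant discounting. In continuous time, \citet{tsutsui} discovered a continuum of Markov steady states. \citet{dockner} construct equilibria of a two-agent resource game whose steady states become efficient as discounting vanishes; see also \citet{sorger} and, for public goods, \citet{jaakkola}. In discrete time, \citet{bnp12,bnp14} characterize the steady states of a public good game, relate them to the slope of the investment rule, and show that the highest one becomes efficient with patience. Their agents are identical and have utility linear in private consumption, and their model admits oscillating equilibria. Multiplicity and asymptotic efficiency are therefore known phenomena. What we add is the exact ceiling and its global attainment in a deterministic discrete-time game where agents have different, strictly concave, recursive preferences.

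Three of our tools are borrowed. The implementation of a monotone rule through an envelope condition is the device of \citet{mirrlees}. The fixed point problem uses a fictitious player, as in \citet{arrow}. The use of inequality \eqref{eq:gain} along a path adapts the gain function arguments of nonconvex growth theory \citep{kamihigashi}.

\section{The Environment}\label{sec:env}

There are $n\ge2$ agents. Agent $i$ evaluates a consumption sequence by
\begin{equation}\label{eq:W}
\sum_{t=0}^\infty\Big(\prod_{s=0}^{t-1}\alpha_i(c_s)\Big)u_i(c_t),
\end{equation}
which corresponds to the aggregator $U_i(c,v):=u_i(c)+\alpha_i(c)v$. The following assumptions hold throughout.
\begin{enumerate}[label=(U\arabic*)]
\item\label{U1} $\alpha_i:\R_+\to\R_+$ is continuous, nondecreasing and concave. It is positive and $C^1$ on $(0,\infty)$, and $\bar\alpha_i:=\sup\alpha_i<1$.
\item\label{U2} $u_i:\R_+\to\R_+$ is continuous, strictly increasing and strictly concave. It is $C^1$ on $(0,\infty)$, with $u_i(0)=0$ and $u_i'(0^+)=\infty$.
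\end{enumerate}
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} $f:\R_+\to\R_+$ is continuous, strictly increasing and strictly concave. It is $C^1$ on $(0,\infty)$, with $f(0)=0$ and $f(k_m)=k_m$ for some $k_m>0$.
\end{enumerate}
These follow from the standing assumptions of \citet{atd}. They also allow constant discount factors, and they allow $\alpha_i(0)=0$. We write $K:=[0,k_m]$ for the state space, $F(k):=f(k)-k$ for net output, and $\rho_i:=1/\alpha_i-1$ for the discount rate, with $\rho_i(0)=\infty$ if $\alpha_i(0)=0$. Feasible consumption never exceeds $k_m$. After changing $u_i$ on $(k_m,\infty)$, we may therefore assume that $u_i$ is unbounded.

To treat local and global equilibria together, let $I\subseteq K$ be a nondegenerate compact interval. A \emph{profile} on $I$ is a list of functions $c_i:I\to\R_+$ whose \emph{savings function} $g:=f-\sum_ic_i$ maps $I$ into itself. The other agents leave to agent $i$ the amount $r_i:=f-\sum_{j\ne i}c_j=g+c_i$. Thus
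\begin{equation}\label{eq:adding}
\sum_ir_i(k)=f(k)+(n-1)g(k).
\end{equation}

\begin{defn}
A profile is a \emph{Markov equilibrium on $I$} if, for every $i$ and every $k_0\in I$, the path $k_{t+1}=g(k_t)$ maximizes \eqref{eq:W}, with $c_t=r_i(k_t)-k_{t+1}$, among all paths in $I$ that start at $k_0$ and satisfy $k_{t+1}\le r_i(k_t)$.
\end{defn}

When $I=K$, every feasible deviation is allowed. Payoffs are bounded and $\bar\alpha_i<1$. Hence, by iteration, a profile is an equilibrium if and only if there are bounded functions $v_i:I\to\R_+$ such that, for all $k\in I$,
\begin{equation}\label{eq:DP}
v_i(k)=U_i\big(c_i(k),v_i(g(k))\big)=\max_{y\in I,\ y\le r_i(k)}U_i\big(r_i(k)-y,v_i(y)\big).\tag{DP$_i$}
\end{equation}
This is the dynamic program that \citet{atd} use. It involves the aggregate resource constraint only, so income shares play no role. No regularity is required of the strategies.

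\section{The Cost of Utility}\label{sec:cost}

For $w,v\ge0$, let
\[
\Gamma_i(w,v):=\min\{c\ge0:U_i(c,v)\ge w\}
\]
be the consumption that agent $i$ needs today to reach utility $w$ when her continuation utility is $v$. Note that $\Gamma_i(w,0)=u_i^{-1}(w)$, and that $\Gamma_i(w,v)=0$ exactly when $w\le\alpha_i(0)v$. The constant consumption level that yields utility $v$ is $s_i(v):=\Gamma_i(v,v)$. The function $s_i$ is an increasing homeomorphism of $\R_+$, with inverse $c\mapsto u_i(c)/(1-\alpha_i(c))$. For $\eta\ge0$ we also use the perturbation
\[
\Gamma_i^\eta(w,v):=\Gamma_i(w,v)+\eta(w-v).
\]
The three lemmas of this section are proved in Appendix~\ref{app:cost}.

\begin{lemm}\label{lem:Gamma}
The function $\Gamma_i$ is continuous and has the following properties.
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=*]
\item The derivative $q_i:=-\partial_v\Gamma_i$ exists and is continuous on $\R_+^2$. It is nondecreasing in $w$ and vanishes where $\Gamma_i=0$. Where $c=\Gamma_i(w,v)>0$,
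\[
q_i(w,v)=\frac{\alpha_i(c)}{u_i'(c)+\alpha_i'(c)v}
\qquad\text{and}\qquad
\partial_w\Gamma_i(w,v)=\frac{q_i(w,v)}{\alpha_i(c)}.
\]
\item The function $P_i(v):=\int_0^vq_i(t,t)\,dt=\int_0^{s_i(v)}dc/\rho_i(c)$ is increasing and unbounded, and
\begin{equation}\label{eq:gain}
\Gamma_i(w,v)-s_i(w)\ge P_i(w)-P_i(v)\qquad\text{for all }w,v\ge0.
\end{equation}
\item Let $w>0$, $\eta\ge0$, $k\in I$ and $q:=q_i(w,w)$. Suppose that a function $v:I\to\R_+$ satisfies $k+s_i(w)\le y+\Gamma_i^\eta(w,v(y))$ for all $y\in I$. Then, as $y\to k$,
\begin{align*}
v(y)&\le w+\frac{y-k}{q+\eta}+o(|y-k|),\\
s_i(v(y))&\le s_i(w)+\frac{q}{q+\eta}\,\rho_i(s_i(w))(y-k)+o(|y-k|).
\end{align*}
\end{enumerate}
\end{lemm}

The next lemma connects utility maximization with expenditure minimization.

\begin{lemm}\label{lem:dual}
\emph{(a)} In a Markov equilibrium on $I$,
\begin{equation}\label{eq:IC}
r_i(k)\le y+\Gamma_i(v_i(k),v_i(y))\qquad\text{for all }k,y\in I,
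\end{equation}
with equality at $y=g(k)$.

\emph{(b)} Let $V:I\to\R_+$ be continuous, let $w\ge\alpha_i(0)V(\min I)$, and put $r:=\min_{y\in I}\{y+\Gamma_i(w,V(y))\}$. Then $U_i(r-y,V(y))\le w$ for all $y\in I$ with $y\le r$, and equality holds at every minimizer.
\end{lemm}

The last lemma makes a monotone savings rule optimal. One should think of $h(t)$ as the state in which the rule saves $t$.

\begin{lemm}\label{lem:impl}
Let $\eta\ge0$. Let $h:I\to I$ be nondecreasing, and let $V:I\to\R_+$ be nondecreasing and Lipschitz, with
\begin{equation}\label{eq:env}
V'(t)\,\big[q_i\big(V(h(t)),V(t)\big)+\eta\big]=1\qquad\text{for almost every }t\in I.
\end{equation}
Let $k,y\in I$ be such that $h(t)\le k$ for $t<y$ and $h(t)\ge k$ for $t>y$. Then $y$ minimizes $t\mapsto t+\Gamma_i^\eta(V(k),V(t))$ on $I$.
\end{lemm}

The condition on $(k,y)$ does not involve preferences. Agents who satisfy \eqref{eq:env} with the same $h$ therefore agree on tomorrow's stock, however different they are.

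\section{Equilibrium Paths}\label{sec:paths}

This section uses only \ref{U1}, \ref{U2} and \ref{T1}. The proofs are in Appendix~\ref{app:paths}.

\subsection{Monotone Convergence}

Any agent can lower tomorrow's stock by consuming more. A stock that is chosen in equilibrium must therefore be worth more to her than every smaller stock. This fact restores enough order to apply a single-crossing argument.

\begin{thrm}\label{thm:mono}
In every Markov equilibrium on $I$, one has $g(k)\le g(k')$ whenever $k<k'$ and $k'\in g(I)$. Along every equilibrium path the sequence $(k_t)_{t\ge1}$ is monotone, and capital and all consumption levels converge.
\end{thrm}

The limits of growing paths are restricted as follows.

\begin{prop}\label{prp:bound}
Let an equilibrium path converge to $(k^*,c^*)$, with $k_0<k^*$. Suppose that $g$ is nondecreasing, or that $k_t<k^*$ for all $t$. Then $c_i^*>0$ for all $i$, and
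\[
f'(k^*)\ge1+\sum_i\rho_i(c_i^*).
\]
\end{prop}

The reason is that each agent could consume the last unit of capital by herself. She leaves it in place only if it raises her permanent consumption by $\rho_i$, and all $n$ of these payments must come out of one net marginal product. Under precommitment, by contrast, an interior steady state satisfies $f'(k)=1+\rho_i(c_i)$ for each $i$ separately \citep[Section 4.2]{atd}.

\subsection{Local Equilibria}

\begin{thrm}\label{thm:local}
Let $k^*\in(0,k_m)$, let $c_i^*>0$ satisfy $\sum_ic_i^*=F(k^*)$, and let $0<|\lambda|<1$. The following statements are equivalent.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*]
\item On some interval having $k^*$ in its interior there is a Markov equilibrium with $c_i(k^*)=c_i^*$ for all $i$ and $g'(k^*)=\lambda$.
\item Condition \eqref{eq:slope} holds.
\end{enumerate}
If they hold, every sufficiently small interval centered at $k^*$ carries such an equilibrium with $C^1$ strategies, all of whose paths converge monotonically to $k^*$.
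\end{thrm}

\subsection{Discussion}

By Theorem~\ref{thm:local}, the interior steady states at which a local equilibrium can have a slope $0<|\lambda|<1$ are exactly those in the band
\[
1+\sum_i\rho_i(c_i^*)<f'(k^*)<n+\sum_i\rho_i(c_i^*).
\]
The existence proof follows \citet{atd} in applying Schauder's theorem to Lipschitz functions on a small interval. Our operator is different, and its fixed points are verified to be best responses.

In the case that they treat in full, the fixed point of their operator is strictly decreasing. By Theorem~\ref{thm:mono} it cannot be the savings function of a solution to \eqref{eq:DP}. The negative root behind it can be traced. In the notation of their Section 5.2, the resource constraint linearizes to $a-(1+b)\lambda=0$. Their characteristic polynomial comes from substituting this constraint into its own next-period version, and it factors as $(a+\lambda)(a-(1+b)\lambda)$. The root $-a$ is introduced by that substitution.

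\section{Global Equilibria}\label{sec:global}

A local equilibrium need not extend to $K$. For example, an agent with a very small $c_i^*$ would prefer to consume the whole stock. We now construct equilibria on $K$ directly.

Let $\tilde v_i$ be the autarky value function, that is, the unique continuous solution on $K$ of
\[
\tilde v_i(k)=\max_{0\le y\le f(k)}U_i\big(f(k)-y,\tilde v_i(y)\big).
\]
It satisfies $\tilde v_i(0)=0$. For a number $z\in[0,k_m)$, put
\[
\uc_i:=s_i\big(u_i(z/2)\big),\qquad \tau:=\frac2z\sum_i\uc_i\quad(\tau:=0\text{ if }z=0).
\]
The two additional hypotheses are the following.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $\alpha_i(0)\,\tilde v_i(k)<u_i(k)$ for all $i$ and all $k\in(0,k_m]$.
\item\label{M2} The number $z$ satisfies $\tau\le n-1$ and $F'(z^+)>\tau+\sum_i\rho_i(\uc_i)$.
\end{enumerate}
Hypothesis \ref{M1} says that an agent would rather consume a stock $k$ at once than consume nothing today and own that stock alone from tomorrow. For $z=0$, hypothesis \ref{M2} reads $f'(0^+)>1+\sum_i\rho_i(0)$. A positive $z$ leaves room for a poverty trap at low stocks. Under \ref{M2} we fix $\hat z\in(z,k_m)$ such that
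\begin{equation}\label{eq:zhat}
F'(\hat z)>\tau+\sum_i\rho_i(\uc_i).
\end{equation}

\subsection{A Solution Method Based on Expenditure Functions}

We represent a monotone savings rule by a probability measure $\mu$ on $K$. Let $S$ be the support of $\mu$, and put
\[
h(y):=k_m\,\mu([0,y]),\qquad
\gamma(k):=\inf\{y\in K:h(y)>k\}\ \text{ for }k<k_m,\qquad \gamma(k_m):=k_m.
\]
The rule $\gamma$ is nondecreasing and right-continuous, and it maps $[0,k_m)$ into $S$. The pairs $(k,\gamma(k))$ and $(h(y),y)$ satisfy the order condition of Lemma~\ref{lem:impl}.

Given also $\eta\ge0$ and continuous functions $V_i:K\to\R_+$, define
\begin{align*}
R_i(k)&:=\min_{y\in K}\big\{y+\Gamma_i^\eta(V_i(k),V_i(y))\big\},\\
D(k)&:=\sum_iR_i(k)-(n-1)\gamma(k)-f(k),\\
B(k)&:=\sum_is_i(V_i(k))-F(k).
\end{align*}
The functions $R_i$ and $B$ are continuous, and $R_i(k)\le k+s_i(V_i(k))$. If $\gamma(k)$ attains the minimum $R_i(k)$ for every $i$, then
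\begin{equation}\label{eq:DB}
D(k)=\gamma(k)+\sum_i\Gamma_i^\eta\big(V_i(k),V_i(\gamma(k))\big)-f(k)\le B(k)+(n-1)\big(k-\gamma(k)\big),
\end{equation}
and $D(k)=B(k)$ when $\gamma(k)=k$. Thus $D(k)$ is the deficit incurred by delivering the utilities $V_i(k)$ under the rule $\gamma$, and $B(k)$ is the deficit incurred by delivering them while staying at $k$.

We seek $D\ge0$ on $K$ and $D=0$ on $S$. A deficit outside $S$ is harmless, because it only makes a stock that nobody chooses less attractive. To obtain this pattern, a fictitious player places $\mu$ where the deficit is smallest. To obtain \eqref{eq:rule} as well, we let that player use a penalized stationary deficit instead of $D$ whenever it is smaller. For $\eta>0$, define
\[
E(k):=B(k)+\frac1\eta\Big[\big(k-\max\{\gamma(k),\hat z\}\big)^+\Big]^2\ \text{ for }k\ge z,\qquad E(k):=+\infty\ \text{ for }k<z,
\]
and $C:=\min\{D,E\}$. When \ref{M2} is not assumed, we set $E\equiv+\infty$ and read $[z,\hat z]$ as the empty set. The four lemmas that follow are proved in Appendix~\ref{app:global}.

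\begin{lemm}\label{lem:fix}
For every $\eta\in(0,1]$ there are a measure $\mu^\eta$ and strictly increasing Lipschitz functions $V_i^\eta$, with $V_i^\eta(0)=0$, such that each $V_i^\eta$ satisfies \eqref{eq:env} with $h=h^\eta$, and every point of $S^\eta$ minimizes $C^\eta$ on $K$.
\end{lemm}

Here and below, a superscript $\eta$ marks the objects associated with $(\mu^\eta,V^\eta)$. Hypothesis \ref{M1} is used only to make the functions $V_i^\eta$ equicontinuous in the next step.

\begin{lemm}\label{lem:limit}
Assume \emph{\ref{M1}}. Along some sequence $\eta\to0$, one has $\mu^\eta\to\mu$ weakly, $V_i^\eta\to V_i$ uniformly, and $d_\eta:=\min C^\eta\to0$. The objects associated with $(\mu,V)$ and $\eta=0$ have the following properties.
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=*]
\item Each $V_i$ is continuous and strictly increasing, with $V_i(0)=0$. The point $\gamma(k)$ attains $R_i(k)$ for all $i$ and $k$, and $\gamma(0)=0$.
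\item $D\ge0$ on $K$, and $B\ge0$ on $[z,\hat z]$.
\item If $b\in S$, then either $D(b)=0$, or $b\in[z,\hat z]$ and $B(b)=0$.
\end{enumerate}
\end{lemm}

\subsection{Stationary Equilibrium}

Fix the limit $(\mu,V)$ of Lemma~\ref{lem:limit}. The first task is to show that the second alternative in part (c) creates no deficit on $S$.

\begin{lemm}\label{lem:descent}
Assume \emph{\ref{M1}} and \emph{\ref{M2}}. If $y\le\hat z$ and $\gamma(y)<y$, then $B(y)<\tau(z-y)^+$. Consequently $\gamma(y)\ge y$ on $[z,\hat z]$, and $D=0$ on $S$.
\end{lemm}

The penalty in $E$ is of second order at a steady state, for every $\eta$. This yields a first-order condition that survives in the limit.

\begin{lemm}\label{lem:steady}
Assume \emph{\ref{M1}} and \emph{\ref{M2}}. There is $k^*\in[\hat z,k_m)$ such that:
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=*]
\item $\gamma(k^*)=k^*$, and $\gamma(k)>k$ for all $k\in(z,k^*)$;
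\item the numbers $c_i^*:=s_i(V_i(k^*))>0$ satisfy $c_i^*\ge\uc_i$ and \eqref{eq:rule};
\item if $k\in(z,k^*]$ and $a:=\max(S\cap[0,k])$, then $\gamma(a)>z$.
\end{enumerate}
\end{lemm}

We can now build the strategies. With or without \ref{M2}, we have $D\ge0$ on $K$ and $D=0$ on $S$. The function
\[
X:=f+D=\sum_iR_i-(n-1)\gamma
\]
is lower semicontinuous and right-continuous. It satisfies $X\ge f$ and $X(0)=0$. Also $X(k_m)>f(k_m)$, since $D(k_m)=B(k_m)>0$. Hence
\[
\kappa(k):=\max\{x\in K:X(x)\le f(k)\}
\]
is well defined, nondecreasing, and less than $k_m$. Right-continuity gives $X(\kappa(k))=f(k)$. Because $f$ is strictly increasing, $\kappa(k)\le k$, with equality on $S$. Define
\[
g:=\gamma\circ\kappa,\qquad v_i:=V_i\circ\kappa,\qquad c_i(k):=\Gamma_i\big(v_i(k),V_i(g(k))\big).
\]
By \eqref{eq:DB}, $g(k)+\sum_ic_i(k)=X(\kappa(k))=f(k)$. So $(c_i)$ is a profile on $K$ with the nondecreasing savings function $g$, and $r_i(k)=R_i(\kappa(k))$.

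Observe that $v_i\le V_i$, with equality on $S$, and that $g$ takes its values in $S$. Lemma~\ref{lem:dual}(b), applied with $w=v_i(k)$, gives
\[
U_i\big(r_i(k)-y,v_i(y)\big)\le U_i\big(r_i(k)-y,V_i(y)\big)\le v_i(k)\qquad\text{for all }y\in[0,r_i(k)],
\]
with equality throughout at $y=g(k)$. This is \eqref{eq:DP}, so the profile is a Markov equilibrium on $K$.

Finally, assume \ref{M2}. Since $k^*\in S$, we have $g(k^*)=k^*$ and $c_i(k^*)=c_i^*$. Let $k_0\in(z,k^*]$ and $a:=\max(S\cap[0,k_0])$. By Lemma~\ref{lem:steady}(c),
\[
z<\gamma(a)=g(a)\le g(k_0)\le k^*.
\]
Thus $k_1\in S\cap(z,k^*]$. From then on the path follows $\gamma$, stays in this set, and is nondecreasing. On the closed set $S$ the function $(n-1)\gamma=\sum_iR_i-f$ is continuous. The limit of the path is therefore a fixed point of $\gamma$ in $(z,k^*]$, which must be $k^*$. This completes the proof of our main result.

\begin{thrm}\label{thm:main}
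Assume \emph{\ref{U1}}, \emph{\ref{U2}}, \emph{\ref{T1}} and \emph{\ref{M1}}. Then the game has a Markov equilibrium on $K$ with a nondecreasing savings function. If in addition $z$ satisfies \emph{\ref{M2}}, the equilibrium can be chosen to have a steady state $(k^*,c^*)$, with $k^*>z$, $c_i^*>0$ and $c_i^*\ge\uc_i$, such that
\[
f'(k^*)=1+\sum_{i=1}^n\rho_i(c_i^*)
\]
and the path from every $k_0\in(z,k^*]$ converges to $k^*$. In particular, the bound of Proposition~\ref{prp:bound} is then attained.
\end{thrm}

\subsection{Discussion}

If $\alpha_i(0)=0$ for all $i$, then \ref{M1} holds for every technology and all utility functions. It can also hold under the assumptions of \citet{atd}, who require $\alpha_i(0)>0$. Let $A:=f'(0^+)<\infty$ and $u_i(c)=c^{p_i}$ with $0<p_i<1$. Autarky consumption at date $t$ is at most $A^{t+1}k$. Hence $\tilde v_i(k)\le A^{p_i}k^{p_i}/(1-\bar\alpha_iA^{p_i})$ whenever the denominator is positive, and \ref{M1} follows from
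\[
\big(\alpha_i(0)+\bar\alpha_i\big)A^{p_i}<1.
\]
Thus, for any discount functions with $0<\alpha_i(0)<1-\bar\alpha_i$ and any finite $A>1+\sum_i\rho_i(0)$, the theorem applies with $z=0$ when the exponents $p_i$ are small enough.

For patient agents, \ref{M2} need not be assumed. Let $k_g$ be the golden rule stock, defined by $f'(k_g)=1$.

\begin{corl}\label{cor:golden}
Fix $f$, the functions $u_i$, and $k_0\in(0,k_g)$. Let $(\alpha_1^\ell,\dots,\alpha_n^\ell)$, $\ell=1,2,\dots$, satisfy \emph{\ref{U1}} and \emph{\ref{M1}}, with $\alpha_i^\ell(c)\to1$ for every $i$ and every $c>0$. For all large $\ell$ there is a Markov equilibrium on $K$ whose path from $k_0$ converges to a stock $k_\ell^*$, and $k_\ell^*\to k_g$.
\end{corl}

\begin{proof}
Take $z=k_0/2$. The number $\uc_i^\ell$ solves $u_i(c)=(1-\alpha_i^\ell(c))u_i(z/2)$. For fixed $c>0$, the left side exceeds the right side when $\ell$ is large, so $\uc_i^\ell\to0$. The same equation then gives $\alpha_i^\ell(\uc_i^\ell)\to1$. Hence $\tau$ and $\sum_i\rho_i^\ell(\uc_i^\ell)$ tend to zero, and \ref{M2} holds for large $\ell$. The steady states of Theorem~\ref{thm:main} satisfy $0<F'(k_\ell^*)\le\sum_i\rho_i^\ell(\uc_i^\ell)$. Therefore $k_\ell^*\to k_g$, and eventually $k_0\in(z,k_\ell^*]$.
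\end{proof}

The corollary puts no restriction on the relative speeds at which the agents become patient.

\section{Concluding Remarks}\label{sec:concl}

In this model, Markovian behavior produces a band of locally stable steady states and no oscillations. The edge of the band with the lowest marginal product is given by the sum of the discount rates. Under \ref{M1} and \ref{M2}, a global equilibrium reaches that edge, although the agents differ in utility and in impatience.

Some questions remain open. Without \ref{M1}, our argument does not exclude that an agent is driven to zero consumption, and the compactness step is then unavailable. The strategies in Theorem~\ref{thm:main} may be discontinuous, and the theorem does not prescribe the division of long-run consumption. Finally, paths that start above $k^*$ converge to a limit no smaller than $k^*$, but we have not shown that they converge to $k^*$.

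\appendix

\section{The Cost of Utility: Proofs}\label{app:cost}

We omit the index $i$ in this appendix.

\subsection{Proof of Lemma \ref{lem:Gamma}}

The function $U$ is continuous, and it is strictly increasing and unbounded in $c$. Hence $\Gamma$ is continuous.

(a) Where $\Gamma>0$ we have $U(\Gamma(w,v),v)=w$, and the implicit function theorem gives both formulas. There $0<q\le1/u'(\Gamma)$, so $q\to0$ as $\Gamma\to0$. Hence the extension of $q$ by zero is continuous and equals $-\partial_v\Gamma$ everywhere. As $w$ increases so does $c$. The numerator of $q$ then does not fall, and its denominator falls.

(b) By (a), $s'(v)=\rho(s(v))q(v,v)$ for $v>0$, which gives the second expression for $P$. This expression is unbounded because $1/\rho$ is positive and nondecreasing on $(0,\infty)$. Since $q$ is nondecreasing in its first argument,
\[
\Gamma(w,v)-\Gamma(w,w)=\int_v^wq(w,t)\,dt\ge\int_v^wq(t,t)\,dt,
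\]
whichever of $v$ and $w$ is larger.

(c) The function $\varphi:=\Gamma^\eta(w,\cdot)$ is nonincreasing and $C^1$, with $\varphi(w)=s(w)$ and $\varphi'(w)=-(q+\eta)<0$. Let $\varphi^{-1}$ be its local inverse. For $y$ near $k$, the hypothesis $\varphi(v(y))\ge s(w)-(y-k)$ implies $v(y)\le\varphi^{-1}(s(w)-(y-k))$. Expanding the right side gives the first estimate. Applying the increasing function $s$ gives the second. \qed

\subsection{Proof of Lemma \ref{lem:dual}}

(a) The inequality is trivial if $y\ge r(k)$. If $y<r(k)$, then $U(r(k)-y,v(y))\le v(k)$, so $\Gamma(v(k),v(y))\ge r(k)-y$ by strict monotonicity in consumption. In the same way, $U(c(k),v(g(k)))=v(k)$ gives $c(k)=\Gamma(v(k),v(g(k)))$.

(b) If $y<r$, then $\Gamma(w,V(y))\ge r-y>0$. Hence $U(r-y,V(y))\le U(\Gamma(w,V(y)),V(y))=w$. The case $y=r>\min I$ follows by continuity, and the case $y=r=\min I$ is the hypothesis on $w$. At a minimizer, $r-y=\Gamma(w,V(y))$, which gives the reverse inequality. \qed

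\subsection{Proof of Lemma \ref{lem:impl}}

The function to be minimized is Lipschitz. By \eqref{eq:env}, its derivative equals
\[
1-\frac{q(V(k),V(t))+\eta}{q(V(h(t)),V(t))+\eta}
\]
almost everywhere. By Lemma~\ref{lem:Gamma}(a), this is nonpositive for $t<y$ and nonnegative for $t>y$. \qed

\section{Equilibrium Paths: Proofs}\label{app:paths}

\subsection{Proof of Theorem \ref{thm:mono}}

Fix an agent $i$. We first claim that
\begin{equation}\label{eq:record}
y\in g(I),\quad y'\in I,\quad y'<y\quad\Longrightarrow\quad v_i(y')<v_i(y).
\end{equation}
Indeed, in a state where $y$ is chosen, $y'$ is feasible and gives strictly more consumption. If $v_i(y')\ge v_i(y)$, it would be strictly better.

Now let $k<k'$ with $k'\in g(I)$. By \eqref{eq:record}, $v_i(k)<v_i(k')$. The maximum in \eqref{eq:DP} is a nondecreasing function of $r_i(k)$, so $r:=r_i(k)<r':=r_i(k')$. Suppose that $y:=g(k)>y':=g(k')$. Then $v_i(y)>v_i(y')$ by \eqref{eq:record}, and $y'<y\le r$. Consider the continuous function
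\[
\varphi(x):=U_i(x-y,v_i(y))-U_i(x-y',v_i(y')),\qquad x\in[r,r'].
\]
Optimality at $k$ and $k'$ gives $\varphi(r)\ge0\ge\varphi(r')$. For $x>r$, however,
\[
\varphi'(x)=\big[u_i'(x-y)-u_i'(x-y')\big]+\big[\alpha_i'(x-y)v_i(y)-\alpha_i'(x-y')v_i(y')\big]>0,
\]
because the first bracket is positive and the second is nonnegative. This contradiction proves $g(k)\le g(k')$.

Thus $g$ is nondecreasing on the invariant set $g(I)$, which contains $k_t$ for $t\ge1$. Hence $(k_t)_{t\ge1}$ is monotone. By \eqref{eq:record}, so is the bounded sequence $(v_i(k_t))_{t\ge1}$; call its limit $w_i$. Then $c_i(k_t)=\Gamma_i(v_i(k_t),v_i(k_{t+1}))\to s_i(w_i)$. \qed

\subsection{Proof of Proposition \ref{prp:bound}}

Let $w_i:=\lim v_i(k_t)$, so that $c_i^*=s_i(w_i)$ and $\sum_ic_i^*=F(k^*)$. Passing to the limit in \eqref{eq:IC} along the path gives
\[
k^*+s_i(w_i)\le y+\Gamma_i(w_i,v_i(y))\qquad\text{for all }y\in I.
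\]
With $y=k_0<k^*$, this shows that $w_i>0$, and so $c_i^*>0$.

There are points $y<k^*$, arbitrarily close to $k^*$, with $g(y)\ge y$. If $k_t<k^*$ for all $t$, the points $k_t$ with $t\ge1$ qualify by Theorem~\ref{thm:mono}. Otherwise $g$ is nondecreasing and the path first reaches $k^*$ at some date $T\ge1$. Then every $y\in[k_{T-1},k^*)$ qualifies.

At such a point, \eqref{eq:IC} gives $r_i(y)\le y+s_i(v_i(y))$. Sum over $i$, and use \eqref{eq:adding} and then Lemma~\ref{lem:Gamma}(c):
\[
F(y)\le\sum_is_i(v_i(y))\le F(k^*)-\sum_i\rho_i(c_i^*)(k^*-y)+o(k^*-y).
\]
Dividing by $k^*-y$ and letting $y\to k^*$ gives the result. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Put $w_i:=s_i^{-1}(c_i^*)>0$ and $q_i^*:=q_i(w_i,w_i)>0$.

Assume (i). Then $k^*=g(k^*)\in g(I)$, so Theorem~\ref{thm:mono} gives $g(k)\le k^*$ for $k<k^*$. Hence $\lambda>0$. Also $v_i(k^*)=w_i$. By \eqref{eq:IC} in state $k^*$ and Lemma~\ref{lem:Gamma}(c),
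\[
v_i(y)\le w_i+(y-k^*)/q_i^*+o(|y-k^*|).
\]
Next apply \eqref{eq:IC} in state $y$ to the choice $k^*$, and use Lemma~\ref{lem:Gamma}(a):
\[
r_i(y)\le k^*+\Gamma_i(v_i(y),w_i)\le r_i(k^*)+\frac{y-k^*}{\alpha_i(c_i^*)}+o(|y-k^*|).
\]
This holds on both sides of $k^*$, and $\sum_ir_i=f+(n-1)g$ is differentiable at $k^*$. Its derivative must therefore be $\sum_i1/\alpha_i(c_i^*)$, which proves (ii).

Assume (ii), and let $I:=[k^*-\varepsilon,k^*+\varepsilon]$ with $\varepsilon$ small. Let $\mathcal X$ be the set of $(g,V_1,\dots,V_n)\in C(I)^{n+1}$ such that $g(k^*)=k^*$, $V_i(k^*)=w_i$, the difference quotients of $g$ lie in $[\lambda/2,(1+\lambda)/2]$, and those of $V_i$ lie in $[0,2/q_i^*]$. This set is compact and convex, and each such $g$ maps $I$ into itself. For small $\varepsilon$, all elements of $\mathcal X$ satisfy $V_i>0$ and $\Gamma_i(V_i(k),V_i(y))>0$ for all $k,y\in I$.

Let $h(t)$ be the image under $g^{-1}$ of the point of $g(I)$ nearest to $t$. Put $\psi_i(t):=1/q_i(V_i(h(t)),V_i(t))$, and define
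\begin{align*}
\hat V_i(k)&:=w_i+\int_{k^*}^k\psi_i(t)\,dt,\\
\hat g(k)&:=k^*+\frac1{n-1}\int_{k^*}^k\Big[\sum_i\partial_w\Gamma_i\big(V_i(t),V_i(g(t))\big)\psi_i(t)-f'(t)\Big]dt.
\end{align*}
The map $(g,V)\mapsto(\hat g,\hat V)$ is continuous. As $\varepsilon\to0$, the two integrands tend to $1/q_i^*$ and to $\sum_i1/\alpha_i(c_i^*)-f'(k^*)=(n-1)\lambda$, uniformly over $t$ and $\mathcal X$. For small $\varepsilon$ the map therefore sends $\mathcal X$ into itself. By Schauder's theorem it has a fixed point $(g,V)$. The integrands are continuous, so $g$ and $V_i$ are $C^1$, and $g'(k^*)=\lambda$.

Set $c_i(k):=\Gamma_i(V_i(k),V_i(g(k)))$. Since $h(g(k))=k$, differentiation gives
\[
c_i'(k)=\partial_w\Gamma_i\big(V_i(k),V_i(g(k))\big)\psi_i(k)-g'(k).
\]
Together with the equation for $g$, this yields $g'+\sum_ic_i'=f'$. The identity $g+\sum_ic_i=f$ holds at $k^*$, and hence on $I$. By Lemma~\ref{lem:impl}, $g(k)$ minimizes $y+\Gamma_i(V_i(k),V_i(y))$ on $I$. Lemma~\ref{lem:dual}(b) then gives \eqref{eq:DP} with $v_i=V_i$. Monotone convergence follows from $0<g'\le(1+\lambda)/2<1$. \qed

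\section{Global Equilibria: Details and Proofs}\label{app:global}

We use the following standard facts about a weakly convergent sequence $\mu_\ell\to\mu$. The functions $h_\ell$ converge to $h$ outside a countable set. Every point of $S$ is a limit of points of $S_\ell$. Finally, $\gamma_\ell(k)\to\gamma(k)$ at every \emph{regular} point $k$, by which we mean $k_m$ or a continuity point of $\gamma$ in $(0,k_m)$. Every $k<k_m$ is a limit from the right of regular points. By monotonicity and right-continuity,
\begin{equation}\label{eq:usc}
\limsup_\ell\gamma_\ell(k_\ell)\le\gamma(k)\qquad\text{whenever }k_\ell\to k.
\end{equation}

\subsection{Proof of Lemma \ref{lem:fix}}

Let $\mathcal P$ be the set of probability measures on $K$, with the weak topology. Let $\mathcal V\subset C(K)$ be the set of nondecreasing functions that vanish at $0$ and have Lipschitz constant at most $1/\eta$. To $(\mu,V)\in\mathcal P\times\mathcal V^n$ assign all pairs $(\hat\mu,\hat V)$ such that $\hat\mu$ is supported on the minimizers of $C$ and
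\[
\hat V_i(y)=\int_0^y\frac{dt}{q_i\big(V_i(h(t)),V_i(t)\big)+\eta}.
\]
The function $\hat V_i$ is strictly increasing and belongs to $\mathcal V$. By dominated convergence it depends continuously on $(\mu,V)$.

Both $D(k)$ and $E(k)$ are nonincreasing in the number $\gamma(k)$, and $E$ is finite on a closed set. Hence $C$ is lower semicontinuous, and its minimizers form a nonempty compact set. The function $C$ is also right-continuous.

To see that the graph is closed, let $(\mu_\ell,V_\ell)\to(\mu,V)$ and $\hat\mu_\ell\to\hat\mu$, where $\hat\mu_\ell$ is supported on the minimizers of $C_\ell$. Every $b$ in the support of $\hat\mu$ is a limit of minimizers $b_\ell$ of $C_\ell$. The functions $R_i$ and $B$ converge uniformly, so \eqref{eq:usc} gives, for every regular $k$,
\[
C(b)\le\liminf_\ell C_\ell(b_\ell)\le\lim_\ell C_\ell(k)=C(k).
\]
By right-continuity, $C(b)\le C(k)$ for all $k\in K$.

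A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point \citep{fan,glicksberg}. Any fixed point of our correspondence has the required properties. \qed

\subsection{Proof of Lemma \ref{lem:limit}}

In Steps 1--3 we omit the superscript $\eta$ from $V_i,h,\gamma,S,B,C,D,E$. By Lemma~\ref{lem:impl}, $\gamma(k)$ attains $R_i(k)$ for all $i$ and $k$, so \eqref{eq:DB} holds. Hence $d_\eta\le D(0)\le B(0)=0$. On the other hand $C(k_m)=B(k_m)>0$, so $k_m\notin S$. Every $b\in S$ satisfies $D(b)\le0$ or $B(b)\le E(b)\le0$. Taking $b'=\gamma(b)$ in the first case and $b'=b$ in the second, we find $b'\in S$ such that
\begin{equation}\label{eq:feas}
b'+\sum_j\Gamma_j^\eta\big(V_j(b),V_j(b')\big)\le f(b).
\end{equation}

\emph{Step 1: uniform bounds.} Take $b=\max S$. Then $b'\le b$, so the $j$th term of the sum in \eqref{eq:feas} is at least $s_j(V_j(b))\ge0$. Hence $s_i(V_i(b))\le k_m$. For $t>b$ we have $h(t)=k_m\ge t$, so \eqref{eq:env} gives $q_i(V_i(t),V_i(t))V_i'(t)\le1$ almost everywhere on $(b,k_m)$. Therefore
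\[
P_i(V_i(k_m))\le P_i(V_i(b))+k_m\le P_i(s_i^{-1}(k_m))+k_m.
\]
Since $P_i$ is unbounded, there is a constant $M$, independent of $\eta$, such that $V_i\le M$ for all $i$. In particular, $|\Gamma_i^\eta-\Gamma_i|\le\eta M$ at all arguments that occur. By \eqref{eq:env}, $V_i'$ is bounded below by a positive constant independent of $\eta$.

\emph{Step 2: comparison with autarky.} Let $e_\eta:=\max_{b\in S}(V_i(b)-\tilde v_i(b))^+$. We show that $e_\eta\to0$. For $b\in S$, put $c:=\Gamma_i(V_i(b),V_i(b'))$. By \eqref{eq:feas}, $c+b'\le f(b)+n\eta M$. Compactness, continuity and the Bellman equation for $\tilde v_i$ then give $U_i(c,\tilde v_i(b'))\le\tilde v_i(b)+o(1)$ as $\eta\to0$, uniformly in $b$. Thus
\[
V_i(b)\le U_i(c,V_i(b'))\le U_i(c,\tilde v_i(b'))+\bar\alpha_ie_\eta\le\tilde v_i(b)+\bar\alpha_ie_\eta+o(1).
\]
It follows that $(1-\bar\alpha_i)e_\eta\to0$.

\emph{Step 3: equicontinuity.} Fix $i$ and $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that, for all small $\eta$,
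\begin{equation}\label{eq:interior}
V_i(y)\ge\varepsilon\quad\Longrightarrow\quad\Gamma_i\big(V_i(h(y)),V_i(y)\big)\ge c_\varepsilon.
\end{equation}
Suppose not. Then along a sequence $\eta\to0$ there are points $y_\eta\to y$ such that
\[
v_\eta:=V_i(y_\eta)\to v\ge\varepsilon,\qquad w_\eta:=V_i(h(y_\eta))\to w,\qquad \Gamma_i(w,v)=0.
\]
Thus $w\le\alpha_i(0)v<v$. By Lemma~\ref{lem:impl}, $y_\eta$ minimizes $t+\Gamma_i^\eta(w_\eta,V_i(t))$. Comparing with $t=0$ and taking limits gives $y\le\Gamma_i(w,0)=u_i^{-1}(w)$. Hence
\begin{equation}\label{eq:starve}
u_i(y)\le\alpha_i(0)v.
\end{equation}

For small $\eta$ we have $w_\eta<v_\eta$, and so $h(y_\eta)<y_\eta\le k_m$. Therefore $b_\eta:=\min(S\cap[y_\eta,k_m])$ exists. The function $h$ is constant on $[y_\eta,b_\eta)$, so Lemma~\ref{lem:impl} shows that $b_\eta$ minimizes the same function as $y_\eta$. Consequently
\[
0\le b_\eta-y_\eta\le\Gamma_i(w_\eta,v_\eta)+2\eta M\to0.
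\]
By Step 2, $v\le\limsup V_i(b_\eta)\le\tilde v_i(y)$. Since $v>0$, this forces $y>0$. Then \eqref{eq:starve} gives $u_i(y)\le\alpha_i(0)\tilde v_i(y)$, contrary to \ref{M1}. This proves \eqref{eq:interior}.

By \eqref{eq:env}, \eqref{eq:interior} and Lemma~\ref{lem:Gamma}(a), for all small $\eta$ the function $\max\{V_i,\varepsilon\}$ has Lipschitz constant at most $(u_i'(c_\varepsilon)+\alpha_i'(c_\varepsilon)M)/\alpha_i(c_\varepsilon)$. Since $\varepsilon$ is arbitrary, the functions $V_i$ are equicontinuous along any sequence $\eta\to0$.

\emph{Step 4: the limit.} We restore the superscripts. Choose a sequence $\eta\to0$ along which $V_i^\eta\to V_i$ uniformly and $\mu^\eta\to\mu$ weakly. By Step 1, $V_i$ is strictly increasing. The functions $R_i^\eta$ and $B^\eta$ converge uniformly to $R_i$ and $B$. Hence $\gamma(k)$ attains $R_i(k)$ at regular points, and by right-continuity at all points. Since $\Gamma_i(0,\cdot)=0$, the only minimizer for $k=0$ is $0$. This proves (a), and it shows that $0\in S$.

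Choose $b_\eta\in S^\eta$ with $b_\eta\to0$. By \eqref{eq:DB} and the inequality $E^\eta\ge B^\eta\ge-f$,
\[
0\ge d_\eta=C^\eta(b_\eta)\ge-f(b_\eta)-n\eta M.
\]
Hence $d_\eta\to0$. The inequality $D^\eta\ge d_\eta$ now gives $D\ge0$ at regular points, and thus everywhere. On $[z,\hat z]$ we have $B^\eta=E^\eta\ge d_\eta$, so $B\ge0$ there. This proves (b).

Finally, let $b\in S$ and choose $b_\eta\in S^\eta$ with $b_\eta\to b$. If $D^\eta(b_\eta)=d_\eta$ along a subsequence, then \eqref{eq:usc} gives $D(b)\le0$. Otherwise $E^\eta(b_\eta)=d_\eta$ for all small $\eta$. In that case $b\ge z$ and $B(b)\le0$. Moreover, the square in the definition of $E^\eta(b_\eta)$ is $O(\eta)$, because $B^\eta$ is uniformly bounded. By \eqref{eq:usc}, $b\le\max\{\gamma(b),\hat z\}$. If $b\le\gamma(b)$, then \eqref{eq:DB} gives $D(b)\le0$. If not, $b\in[z,\hat z]$. Together with (b), this proves (c). \qed

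\subsection{Proof of Lemma \ref{lem:descent}}

We begin with two facts about a fixed point $k<k_m$ of $\gamma$. It belongs to $S$ and satisfies $D(k)=B(k)$, so Lemma~\ref{lem:limit}(c) gives $B(k)=0$. Comparing the minimizer $k$ with the choice $0$ gives $k\le R_i(k)\le u_i^{-1}(V_i(k))$, that is, $V_i(k)\ge u_i(k)$. Thus
\begin{equation}\label{eq:fixed}
B(k)=0,\qquad\text{and}\qquad s_i(V_i(k))\ge\uc_i\ \text{ if }k\ge z/2.
\end{equation}

Now let $y\le\hat z$ and $\gamma(y)<y$. The iterates $y_t:=\gamma^t(y)$ decrease to some $k<y$, and $\gamma(k)=k$ by right-continuity. Since $y_{t+1}$ attains $R_i(y_t)\le y_t+s_i(V_i(y_t))$, inequality \eqref{eq:gain} gives
\[
P_i(V_i(y_t))-P_i(V_i(y_{t+1}))\le y_t-y_{t+1}.
\]
Put $x_i:=s_i(V_i(k))$ and $x_i':=s_i(V_i(y))$. Summing over $t$ yields $\int_{x_i}^{x_i'}dc/\rho_i(c)\le y-k$. Because $\rho_i$ is nonincreasing,
\[
x_i'-x_i\le(\uc_i-x_i)^++\rho_i(\uc_i)(y-k).
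\]
Concavity gives $F(y)-F(k)\ge F'(\hat z)(y-k)$. Using $B(k)=0$ and \eqref{eq:zhat}, we obtain
\[
B(y)<\sum_i(\uc_i-x_i)^+-\tau(y-k).
\]
If $k\ge z/2$, the sum vanishes by \eqref{eq:fixed}, so $B(y)<0$. If $k<z/2$, the sum is at most $\tau z/2$, so $B(y)<\tau(z-y)$. This proves the first assertion.

Since $B\ge0$ on $[z,\hat z]$, it follows that $\gamma(y)\ge y$ there. In the second alternative of Lemma~\ref{lem:limit}(c), inequality \eqref{eq:DB} then gives $D(b)\le0$. Hence $D=0$ on $S$. \qed

\subsection{Proof of Lemma \ref{lem:steady}}

For $k>0$, put $\Lambda(k):=F'(k)-\sum_i\rho_i(s_i(V_i(k)))$, and define $\Lambda^\eta$ in the same way from $V^\eta$.

\emph{Step 1: a first-order condition.} Let $k\in(0,k_m)$ be a fixed point of $\gamma$. Lemma~\ref{lem:limit}(a), Lemma~\ref{lem:Gamma}(c) and \eqref{eq:fixed} give
\[
B(y)\le-\Lambda(k)(y-k)+o(|y-k|).
\]
Hence $\Lambda(k)\le0$ if $B\ge0$ just to the right of $k$, and $\Lambda(k)\ge0$ if $B\ge0$ just to the left of $k$. A fixed point in $(z,\hat z)$ would thus have $\Lambda(k)=0$, whereas \eqref{eq:fixed} and \eqref{eq:zhat} give $\Lambda(k)>0$. With Lemma~\ref{lem:descent}, this shows that $\gamma(y)>y$ on $(z,\hat z)$.

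\emph{Step 2: steady states of the approximations.} Fix a regular point $x\in(z,\hat z)$. For small $\eta$ we have $\gamma^\eta(x)>x$. Let
\[
k_\eta:=\inf\{k\in[x,k_m]:\gamma^\eta(k)\le k\}.
\]
Right-continuity gives $\gamma^\eta(k_\eta)\le k_\eta$, so $k_\eta>x$. Since $\gamma^\eta(k)>k$ on $[x,k_\eta)$, monotonicity gives $\gamma^\eta(k_\eta)=k_\eta$. Also $k_\eta<k_m$, because $\gamma^\eta\le\max S^\eta<k_m$ on $[0,k_m)$. Hence $k_\eta\in S^\eta$, and
\[
D^\eta(k_\eta)=E^\eta(k_\eta)=B^\eta(k_\eta)=d_\eta.
\]
For $y>k_\eta$ we have $\gamma^\eta(y)\ge k_\eta$ and $E^\eta(y)\ge d_\eta$. These give the first inequality below, and Lemma~\ref{lem:Gamma}(c) gives the second:
\[
d_\eta-\frac{(y-k_\eta)^2}{\eta}\le B^\eta(y)\le d_\eta-\Lambda^\eta(k_\eta)(y-k_\eta)+o(y-k_\eta).
\]
Letting $y\downarrow k_\eta$ with $\eta$ fixed yields $\Lambda^\eta(k_\eta)\le0$. In addition, \eqref{eq:DB} gives $B^\eta\ge D^\eta\ge d_\eta$ on $[x,k_\eta]$.

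\emph{Step 3: parts (a) and (b).} Along a subsequence, $k_\eta\to k^\circ\ge x$. By uniform convergence, $\Lambda(k^\circ)\le0$, $B(k^\circ)=0$, and $B\ge0$ on $[x,k^\circ]$. Hence $B\ge0$ on $[z,k^\circ]$. Since $B(k_m)>0$, we have $k^\circ<k_m$. By \eqref{eq:usc}, $\gamma(k^\circ)\ge k^\circ$. By \eqref{eq:DB}, $0\le D(k^\circ)\le(n-1)(k^\circ-\gamma(k^\circ))$. So $k^\circ$ is a fixed point of $\gamma$.

Let $k^*:=\inf\{k>z:\gamma(k)\le k\}$. By Step 1, $k^*\in[\hat z,k^\circ]$. As in Step 2, $\gamma(k^*)=k^*$, which proves (a). Step 1 gives $\Lambda(k^*)\ge0$. It also gives $\Lambda(k^*)\le0$ if $k^*<k^\circ$, and this inequality is already known if $k^*=k^\circ$. Thus $\Lambda(k^*)=0$, which together with \eqref{eq:fixed} proves (b).

\emph{Step 4: part (c).} If $a>z$, then $\gamma(a)\ge a>z$ by (a). Suppose that $a\le z$. Let $b:=\min(S\cap[k,k_m])$, which exists because $k^*\in S$. Then $b>z$, and $h$ takes a constant value $x_0$ on $[a,b)$. For every $y\in(z,\hat z)$ we have $\gamma(y)>a$, and hence $x_0=h(a)\le y$. Thus $x_0\le z$. By the definition of $\gamma$, we also have $\gamma(x_0)\ge b$.

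Suppose that $x_0>a$. Every $y\in(a,x_0)$ then satisfies $\gamma(y)\le a<y$. Lemma~\ref{lem:descent} and the continuity of $B$ give
\[
B(x_0)\le\tau(z-x_0)<(n-1)(b-x_0),
\]
where we used $\tau\le n-1$ and $x_0\le z<b$. By \eqref{eq:DB}, $D(x_0)<0$, which contradicts Lemma~\ref{lem:limit}(b). Hence $x_0\le a$, and $\gamma(a)\ge\gamma(x_0)\ge b>z$. \qed

\end{document}
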